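\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{Intermittent reliability of `eigen' coloured noise driven leaky neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A leaky integrate-and-fire neuron with membrane rate $k$ is driven by a white noise plus $r$ times its integral. The integral is cleared at each spike, and the resting potential lies between reset and threshold. It is asked whether two trials with the same white noise produce the same spikes. The `eigen' colouring $r=k$ is shown to be exactly the critical point.
For $0<r<k$ the spike trains converge almost surely, exponentially fast in the spike count. For $r>k$ the probability that the $n$-th spike is reproduced to within $\eta$ vanishes with $\eta$, uniformly in $n$. At $r=k$ the trials separate infinitely often, yet the expected number of unreproduced spikes among the first $n$ is $O(n/\log n)$. At this colouring a small input pulse $\epsilon$ goes unnoticed for a number of spikes of order $\epsilon^{-1/2}$, whose limit distribution is obtained explicitly as a Fresnel integral.
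\end{abstract}

\section{Introduction}
A neuron that fires irregularly may still fire at nearly the same moments whenever the same fluctuating current is replayed \citep{Mainen1995}. This property, called reliability, decides whether the timing of single spikes can carry information about the input. It concerns pairs of trials, and so lies outside the usual study of inter-spike-interval distributions.

Houben \citep{Houben2021} studied the first-passage times of a leaky integrate-and-fire neuron whose input is the sum of a white noise and its integral,
\begin{equation}\label{eq:model}
 dx=-kx\,dt+\sigma\,[\,r w\,dt+dW\,],\qquad dw=dW,
\end{equation}
with a spike when $x$ reaches the threshold $x_c$. For the `eigen' colouring $r=k$ the potential is a Brownian motion plus a decaying exponential, which is the basis of the approximations in \citep{Houben2021}. A series solution of that first-passage problem was given by Urdapilleta \citep{Urdapilleta2012}. Houben also observed that the intervals are independent if the integration takes place inside the cell and is cleared by each spike:
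\begin{equation}\label{eq:reset}
 x=x_c\ \implies\ (x,w)\leftarrow(x_0,0).
\end{equation}
The neuron (\ref{eq:model}), (\ref{eq:reset}) is the one considered here, always with $k,r,\sigma>0$ and with $x_0<0<x_c$, as in the simulations of \citep{Houben2021}.

Reliability is typical of one-dimensional spiking models and phase oscillators \citep{Brette2003,Teramae2004}, while unreliable responses have been found in models with two variables \citep{Goldobin2006,Lin2007}. For smooth, non-degenerate random systems the sign of the Lyapunov exponent separates synchronisation, intermittency and chaos of two trajectories \citep{Baxendale1991,Goverse2025}. Those theorems do not apply here: the spike times depend discontinuously on the initial state, and at $r=k$ the linearised motion is the identity. The closest result is that of Gorodetski and Kleptsyn \citep{Gorodetski2016}. They showed that random piecewise rotations of a circle can synchronise on average without any contraction, because the distance is a symmetric random walk that slows down near zero. A related mechanism appears below.

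This letter asks for which colourings the neuron is reliable, and shows that the eigen noise is the exact boundary. Section~\ref{sec:eigen} treats $r=k$, where a fraction tending to one of the spikes is reproduced although the trials never stay together. It also gives the limit distribution of the number of spikes for which a small perturbation remains hidden. Section~\ref{sec:other} proves that the neuron is reliable for $r<k$ and unreliable for $r>k$.

\section{Two trials with `eigen' coloured noise}\label{sec:eigen}
Time is measured in units of $1/k$ and voltage in units of $\sigma/\sqrt k$. Put $\rho=r/k$, $\beta=-x_0$ and $\Delta=x_c-x_0$. In terms of the drift $u=\rho w-x$, which is reset to $\beta$, the model reads
\[
 dx=u\,dt+dW,\qquad du=-u\,dt+(\rho-1)\,dW .
\]
Let $T$ denote an inter-spike interval.

Two trials are driven by the same $W$. The first fires at time $t_0=0$. The second starts in a fixed state with
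\begin{equation}\label{eq:init}
 x<x_c,\qquad w\neq0,\qquad\text{and, if }\rho=1,\quad 0<u\le\beta .
\end{equation}
The last condition holds for any eigen neuron that has fired before. An example is $(x,w)=(x_0+\epsilon,\epsilon)$ with $0<\epsilon<\Delta$, the result of one extra input pulse of size $\epsilon$.

The spikes of both trials are pooled as $t_0<t_1<\dots$ (ties are excluded below), and $\tau_n=t_{n+1}-t_n$. Let $d_n$ be the distance from $t_n$ to the nearest spike of the other trial. Given a tolerance $\eta>0$, spike $n$ is \emph{lone} if $d_n>\eta$, and $L(n)$ counts the lone spikes among $1,\dots,n$. The pair $(n,n+1)$ is \emph{matched} if its spikes belong to different trials and $\tau_n\le\eta$. Finally, $N_n$ is the number of matched pairs in the list $(n,n+1),(n+2,n+3),\dots$ before the first unmatched one.

\begin{theorem}\label{thm:eigen}
Let $r=k$ and $x_0<0<x_c$, and fix $\eta>0$.
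\begin{enumerate}
\item[(a)] Let the second trial start at $(x_0+\epsilon,\epsilon)$, and put $\kappa=\sqrt\beta\,E|e^{-T}-e^{-T'}|^{1/2}$, with $T'$ an independent copy of $T$. For $t>0$,
\begin{equation}\label{eq:H}
 \lim_{\epsilon\downarrow0}P\big(\kappa\sqrt\epsilon\,N_1>t\big)=H(t):=\sqrt{\frac8\pi}\int_0^\infty e^{-ts}\cos(s^2)\,ds .
\end{equation}
For all small $\epsilon>0$, $N_1$ is almost surely finite and has infinite mean.
\item[(b)] For every initial state (\ref{eq:init}), almost surely $L(n)\to\infty$ and $L(n)/n\to0$. Moreover $E[L(n)]\le Cn/\log n$ for $n\ge2$.
\end{enumerate}
\end{theorem}

Positive constants $c,C$ may change from line to line. They depend on the neuron parameters and the initial state and, in this section only, on $\eta$.

\subsection{The gap between the trials}
This subsection holds for all $\rho>0$ unless stated otherwise. A \emph{free} trial, meaning one without a threshold, started at $(x,u)$ follows
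\begin{align}
 u(t)&=ue^{-t}+(\rho-1)Z_t, & Z_t&=\int_0^te^{-(t-s)}dW_s,\nonumber\\
 x(t)&=x+u(1-e^{-t})+\int_0^tK(t-s)\,dW_s, & K(t)&=\rho+(1-\rho)e^{-t}.\label{eq:free}
\end{align}
It follows that, for $s\geq0$ and $\ell\le1$,
\begin{equation}\label{eq:osc}
 E\Big[\sup_{s\le t\le s+\ell}|x(t)-x(s)|^2\Big]\le C(1+u^2)\,\ell .
\end{equation}
The Ornstein--Uhlenbeck process $Z$ obeys the standard bound
\begin{equation}\label{eq:ou}
 P\Big(\sup_{s\le t}|Z_s|>a\Big)\le C(1+t)e^{-ca^2}.
\end{equation}

\begin{lemma}\label{lem:single}
From any state with $x<x_c$ the firing time has no atoms. It exceeds $t$ with probability at most $Ct^{-1/4}$, uniformly over bounded sets of states. From the reset state, $u^*=\sup_{t\le T}|u(t)|$ has finite mean.
\end{lemma}
\begin{proof}
There are no atoms because $x(t)$ has a density. Since $x(t)=x+u-u(t)+\rho W_t$, survival until $t$ forces $\rho\max_{[0,t]}W\le x_c-x+2\sup_{[0,t]}|u|$. So for $t\ge1$ it forces $\max W\le Ct^{1/4}$ or $\sup|Z|>t^{1/4}$, which gives the tail. Splitting according to whether $T>a^8$ then gives $P(u^*>a)\le Ca^{-2}$.
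\end{proof}

At time $t_n$ the trial that has just fired is called \emph{fresh}, and the other \emph{waiting}. The waiting trial has \emph{gap} $g_n=x_c-x$, drift $u_n$ and accumulated noise $w_n$. Let $\F_n$ be the past at $t_n$. The pair $(g_n,u_n)$ is a Markov chain. The next interval $T_n$ of the fresh trial is a copy of $T$ independent of $\F_n$, and $\tau_n\le T_n$. When conditioning on $\F_n$, time and $W$ are counted from $t_n$.

Until the next spike, the waiting potential minus the fresh potential is
\begin{equation}\label{eq:D}
 D_n(t)=\rho w_n+(\beta-u_n)e^{-t}=\Delta-g_n-(\beta-u_n)(1-e^{-t}),
\end{equation}
and $g_{n+1}=|D_n(\tau_n)|$. Spike $n+1$ is called a \emph{reply} if it is fired by the waiting trial, that is, if $D_n(\tau_n)>0$.

If $D_n\not\equiv0$, it has at most one zero. As $T_n$ has no atoms, the trials then almost surely do not tie at $t_{n+1}$. By (\ref{eq:init}), $D_0\not\equiv0$. For $\rho=1$ we have $u_{n+1}<\beta$, so $D_{n+1}\not\equiv0$, and ties are excluded by induction. For $\rho\ne1$ the induction uses $w_{n+1}\neq0$, which is proved in Lemma~\ref{lem:anti}.

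Suppose that spike $n+1$ is a reply. Let $I$ and $J$ be the integrals over $[t_n,t_{n+1}]$ of the drifts of the waiting and the fresh trial. The noise has increased by $g_n-I$, so $w_{n+1}=g_n-I$ and $D_{n+1}(0)=g_n-I+J$. Hence
\begin{equation}\label{eq:reply}
 D_{n+1}(t)=K(t)\,(g_n-I)+Je^{-t}.
\end{equation}
After a quick reply the gap is thus multiplied by about $K(\tau_{n+1})$. This factor is below, equal to or above one according as $r<k$, $r=k$ or $r>k$. For $\rho=1$, (\ref{eq:reply}) becomes
\begin{equation}\label{eq:reply1}
 D_{n+1}(t)=g_n+(1-e^{-\tau_n})(\beta e^{-t}-u_n).
\end{equation}

For $\rho=1$ the chain stays in a bounded set. Indeed $0<u\le\beta$, so $w=x+u\le\Delta$, and a firing trial has $w>0$ just before its reset. Therefore $w_{n+1}>-w_n\ge-\Delta$ after a reply, and $w_{n+1}>w_n$ otherwise. This gives
\begin{equation}\label{eq:G}
 g_n\le G_0:=\Delta+\max(|w_0|,\Delta).
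\end{equation}

The next two lemmas show that the noise can bring the trials together.

\begin{lemma}\label{lem:prescribe}
Fix $h,G,S>0$ and $0<a<1$. Suppose $h\le g_n\le G$ and $|u_n|\le G$, and let $s\in[0,S]$ be $\F_n$-measurable. With conditional probability at least $c(h,G,S,a)$, we have $|\tau_n-s|\le a$, and the potentials and drifts of both trials are bounded until $t_{n+1}$ by a constant independent of $h,S,a$.
\end{lemma}
\begin{proof}
The time $\tau_n$ is the first at which the free fresh potential meets the curve $b(t)=x_c-\max(D_n(t),0)$, and $b(0)-x_0=\min(g_n,\Delta)$. Put $s'=\max(s,a/2)$ and consider the path $b(t)-(b(0)-x_0)(1-t/s')$. Any path in a thin enough tube around it first meets $b$ within $a/2$ of $s'$, and until then is bounded in terms of $G$. The centre paths are uniformly Lipschitz, and $W\mapsto x$ is a homeomorphism of path spaces. By compactness and the full support of Wiener measure, the tube probabilities are bounded below. The fresh drift is bounded because $du=-\rho u\,dt+(\rho-1)dx$, and (\ref{eq:D}) bounds the waiting trial.
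\end{proof}

An application of this lemma will be called \emph{prescribing} the interval $s$.

\begin{lemma}\label{lem:steer}
Let $\rho\le1$. For every $G$ there is $G'$ such that, for every $h>0$, the following holds with some $m$ and $c>0$. If $g_n,|u_n|\le G$, then with conditional probability at least $c$ some $j\in[n,n+m]$ has $g_j<h$ and $|u_j|\le G'$.
\end{lemma}
\begin{proof}
Successive intervals are prescribed with accuracy $a$, stopping as soon as a gap is below $h$. Write $o(1)$ for errors that vanish with $a$, uniformly on bounded sets of states. Prescribing $0$ gives $g_{n+1}=|\Delta-g_n|+o(1)$. After a number of steps bounded in terms of $G$ we may therefore assume $g_n<\Delta$. By (\ref{eq:D}), whenever $g_n<\Delta+o(1)$ and $(\beta-u_n)\tau_n=o(1)$, the next spike is a reply or we stop there.

If $\rho<1$, prescribe the block $(0,1)$. By (\ref{eq:reply}), $g_{n+2}=K(1)g_n+o(1)$. If $\rho=1$, prescribe the block $(0,0,s,1)$ with $s=h/(2\beta)$. Its first half gives $g_{n+2}=g_n+o(1)$ and $u_{n+2}=\beta+o(1)$. Then (\ref{eq:reply1}) gives
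\[
 g_{n+4}=g_n-\beta(1-e^{-s})(1-e^{-1})+o(1).
\]
For small $a$, each block thus lowers the gap by at least a constant depending on $h$, and a bounded number of blocks suffices.

The states do not grow with the number of blocks. For $\rho=1$ this is (\ref{eq:G}). For $\rho<1$, the first spike of a completed block leaves $\sup|D_{n+1}|\le\Delta+1$, which bounds $(g_{n+1},u_{n+1})$ by (\ref{eq:D}). Hence $G'$ does not depend on $h$.
\end{proof}

\subsection{Evolution of a small gap}
For the rest of this section $\rho=1$, and constants depend on the initial state only through $G_0$. The heuristic picture is the following. A reply across a gap $g$ takes longer than $t$ with probability of order $g/\sqrt t$. By (\ref{eq:reply1}) the gap then changes by an amount of order $t$, in either direction. So the gap should behave like a symmetric $1/2$-stable process run at a speed proportional to $g$, with generator
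\[
 \A=\frac\kappa2(A_++A_-),\qquad A_\pm f(g)=\frac{g}{\sqrt{2\pi}}\int_0^\infty\frac{f(g\pm\xi)-f(g)}{\xi^{3/2}}\,d\xi .
\]

To make this precise, start the chain at any $(g,u)\in(0,G_0]\times(0,\beta]$. Let $\M$ be the event that the pair $(0,1)$ is matched, and define
\[
 Q\phi(g,u)=E[\phi(g_2,u_2);\M],\qquad\text{so that}\qquad Q^i1=P(N_0\ge i).
\]
For even $f\in C^2(\mathbb R\setminus\{0\})$ put
\[
 \|f\|=\max_{j=0,1,2}\ \sup_{y\ne0}\frac{|y^jf^{(j)}(y)|}{1+|y|^{-1/2}} .
\]
The dependence on $u$ is removed by a corrector, as in the perturbed test function method \citep{Papanicolaou1977}.

\begin{lemma}\label{lem:key}
If $\|f\|<\infty$, there is a function $\chi(g,u)$ with $|\chi|\le C\|f\|$ and
\[
 \big|Q(f+\chi)-(f+\chi)-\A f\big|\le C\|f\|\,g^{1/16}.
\]
\end{lemma}
\begin{proof}
Take $\|f\|=1$.

\emph{The reply time.} The distance of the free waiting trial from the threshold is $y_t=g-W_t-u(1-e^{-t})$. Let $\delta$ be its first zero. Relative to Brownian motion started at $g$, its Girsanov density at $\delta$ is, after an integration by parts,
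\[
 \exp\Big(ug-\int_0^\delta ue^{-t}y_t\,dt-\frac12\int_0^\delta u^2e^{-2t}dt\Big)\le e^{\beta g}.
\]
Consequently
\begin{equation}\label{eq:levy}
 P(\delta\in dt)\le e^{\beta g}\ell_g(t)\,dt,\qquad \ell_g(t)=\frac{g}{\sqrt{2\pi t^3}}\,e^{-g^2/2t}.
\end{equation}
Both laws have mass one, so they differ by at most $Cg$ in total variation. Also $P(\delta>t)\le Cg/\sqrt t$.

Put $z=1-e^{-\delta}$, $V=\beta e^{-T_1}$ and $\hat g=|g+z(V-u)|$. On $\M$ we have $\tau_0=\delta$ and $\hat g=|D_1(T_1)|$. The difference $R=T_1-\tau_1$ is either zero or the time that the waiting trial at $t_2$ still needs to fire. Thus, on $\M$,
\begin{equation}\label{eq:R}
 |g_2-\hat g|\le\beta zR,\quad |u_2-V|\le\beta(\delta+R),\quad P(R>t\mid\F_2)\le Cg_2/\sqrt t .
\end{equation}

\emph{The singularity of $f$.} On $\M$ the variable $z$ has density at most $Cgz^{-3/2}$, and $V$ is independent of $\F_1$. Let $h\le g/2$. Given $V$, the event $\hat g<h$ requires $a=u-V>0$ and $|z-g/a|<h/a$. Hence $P(\M,\hat g<h)\le Chg^{-1/2}$. If $g_2<h$ and $h$ is small, (\ref{eq:R}) shows that $\hat g<2h$ with conditional probability at least $1/2$. So for $h\le cg$,
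\begin{equation}\label{eq:sing}
 P(\M,g_2<h)\le Chg^{-1/2},\qquad E\big[g_2^{-1/2};\M,g_2<h\big]\le C(h/g)^{1/2}.
\end{equation}

\emph{The corrector.} The substitution $\xi=gs$ shows that $A_\pm f$ is bounded on $(0,G_0]$. So is $g\,\partial_gA_\pm f=\frac12A_\pm f+A_\pm(yf')$. Define
\[
 p_\pm(u)=E\big[(V-u)_\pm^{1/2}\big],\qquad \chi(g,u)=\sum_\pm\Big(p_\pm(u)-\frac\kappa2\Big)A_\pm f(g),
\]
where $(\cdot)_\pm$ are the positive and negative parts. Then $\chi$ is bounded, Lipschitz in $\log g$ and $\frac12$-H\"older in $u$. By symmetry $E[p_\pm(V)]=\kappa/2$, so $E[\chi(g,V)]=0$.

For $g$ bounded away from zero all terms in the lemma are bounded, by (\ref{eq:sing}). So let $g$ be small. Then $D_0\ge x_c-g>0$, the next spike is always a reply, and $\M=\{\delta\le\eta\}$. Outside an event of probability $Cg^{1/4}$, both $\delta$ and $R$ are at most $g^{3/2}$, and then $\chi(g_2,u_2)=\chi(g,V)+O(g^{1/2})$. Thus
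\begin{equation}\label{eq:Qchi}
 Q\chi=O(g^{1/4}).
\end{equation}

\emph{The main term.} Let $h=g^{9/8}$ and $f_h(y)=f(\max(|y|,h))$. Then
\[
 |f_h|\le Ch^{-1/2},\qquad |f_h(y)-f_h(y')|\le Ch^{-1/2}\min(1,|y-y'|/h).
\]
By (\ref{eq:sing}) and $P(\delta>\sqrt g)\le Cg^{3/4}$,
\[
 Qf-f=E\big[f_h(g_2)-f_h(g);\,\delta\le\sqrt g\,\big]+O(g^{1/16}).
\]
The following replacements are now made in turn.
\begin{enumerate}
\item Replace $g_2$ by $\hat g$. By (\ref{eq:R}), $E[\min(1,zR/h)\mid\F_2]\le Cg_2\sqrt{\delta/h}$, and $g_2\le g+\beta\delta$. The cost is at most $Ch^{-1}E[(g+\delta)\sqrt\delta;\delta\le\sqrt g]\le Ch^{-1}g^{5/4}$.
\item Replace $z$ by $\delta$. The cost is at most $Ch^{-3/2}E[\delta^2;\delta\le\sqrt g]\le Ch^{-3/2}g^{7/4}$.
\item Replace the law of $\delta$ by $\ell_g(t)dt$, at cost $Cgh^{-1/2}$.
\item Drop $e^{-g^2/2t}$, at cost $Cgh^{-3/2}\int_0^\infty t^{-1/2}\min(1,g^2/t)\,dt\le Cg^2h^{-3/2}$.
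\item Extend the integral to $t>\sqrt g$, at cost $Cg^{3/4}h^{-1/2}$.
\end{enumerate}
Each cost is $O(g^{1/16})$. What remains is
\[
 g\int_0^\infty E\big[f_h(g+t(V-u))-f_h(g)\big]\frac{dt}{\sqrt{2\pi t^3}}=\sum_\pm p_\pm(u)A_\pm f_h(g).
\]
Restoring $f$ in place of $f_h$ costs $C(h/g)^{1/2}=Cg^{1/16}$. Hence $Qf-f=\A f+\chi+O(g^{1/16})$, and (\ref{eq:Qchi}) completes the proof.
\end{proof}

\subsection{Distribution of the number of matched pairs}
Lemma~\ref{lem:key} is applied to two functions. The first controls the accumulated error. For $0<q\le1/2$, the substitution $y\mapsto1/y$ on $|y|>1$ gives
\begin{equation}\label{eq:power}
 \int_{\mathbb R}\frac{|y|^{-q}-1}{|y-1|^{3/2}}\,dy=\int_{-1}^1\frac{(|y|^{-q}-1)(1-|y|^{q-1/2})}{|y-1|^{3/2}}\,dy .
\end{equation}
This is zero for $q=1/2$ and negative for $q<1/2$. Also $\kappa>0$, since $T$ has no atoms. So $f(y)=|y|^{-9/20}$ has $\A f=-cg^{1/20}$. With its corrector $\chi$ and a constant $M\ge\sup|\chi|$, the function $\Psi=f+\chi+M$ is positive and satisfies
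\[
 Q\Psi-\Psi\le-cg^{1/20}+Cg^{1/16}-M(1-Q1).
\]
For small $g$ the first term dominates the second. For other $g$, Lemma~\ref{lem:prescribe} bounds $1-Q1$ from below. Taking $M$ large gives $Q\Psi-\Psi\le-cg^{1/16}$ everywhere, and so
\begin{equation}\label{eq:green}
 \sum_{i\ge0}Q^i\big(g^{1/16}\big)\le C\Psi\le Cg^{-9/20}.
\end{equation}

The second function is the resolvent of $\A$, which can be found by the Kelvin transformation for stable processes \citep{Bogdan2006,Doring2020}. Let $e_s(y)=|y|^{-1/2}\cos(s^2/y)$. By (\ref{eq:power}) with $q=1/2$, followed by the substitution $y=1/\xi$,
\begin{align*}
 \int_{\mathbb R}\frac{e_s(y)-e_s(g)}{|y-g|^{3/2}}\,dy&=\int_{\mathbb R}\frac{\cos(s^2/y)-\cos(s^2/g)}{|y|^{1/2}\,|y-g|^{3/2}}\,dy\\
 &=g^{-3/2}\int_{\mathbb R}\frac{\cos(s^2\xi)-\cos(s^2/g)}{|\xi-1/g|^{3/2}}\,d\xi=-\frac{2\sqrt{2\pi}\,s}{g}\,e_s(g),
\end{align*}
where $\int_0^\infty(1-\cos\xi)\xi^{-3/2}d\xi=\sqrt{2\pi}$ was used. Thus $\A e_s=-\kappa s\,e_s$. The first of these integrals converges absolutely, with a bound $C(g)(1+s^2)$. By Fubini's theorem, therefore,
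\[
 F(t,y)=H\big(\kappa t\sqrt{|y|}\big)=\sqrt{8/\pi}\int_0^\infty e^{-\kappa ts}e_s(y)\,ds
\]
solves $\partial_tF=\A F$ for $t>0$.

Inserting $e^{-ts}=2\pi^{-1/2}s\int_0^\infty e^{-s^2/a^2-t^2a^2/4}a^{-2}da$ in (\ref{eq:H}) gives
\[
 H(t)=\frac{2\sqrt2}{\pi}\int_0^\infty\frac{e^{-t^2a^2/4}}{1+a^4}\,da .
\]
So $H$ decreases continuously from $1$ to $0$ and is comparable to $1/(1+t)$, and $|t^jH^{(j)}(t)|\le C/(1+t)$ for $j\le2$. For $0<\lambda\le1/2$ put $U_\lambda(y)=\int_0^\infty e^{-\lambda t}F(t,y)\,dt$. These bounds give
\begin{equation}\label{eq:U}
 U_\lambda(y)\asymp|y|^{-1/2}\log\big(1+\sqrt{|y|}/\lambda\big),\qquad\|U_\lambda\|\le C\log(1/\lambda),
\end{equation}
where $\asymp$ means that the ratio is bounded above and below. They also allow $\A$ to be taken under the integral, so $\A U_\lambda=\lambda U_\lambda-1$.

Let $\chi$ now be the corrector of $U_\lambda$. By Lemma~\ref{lem:key},
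\[
 (1+\lambda-Q)(U_\lambda+\chi)=1+\lambda\chi+O\big(g^{1/16}\log(1/\lambda)\big).
\]
The function $U_\lambda+\chi$ is bounded, so $\sum_i(1+\lambda)^{-i-1}Q^i$ can be applied to both sides. Using (\ref{eq:green}) and $|\chi|\le C\log(1/\lambda)$ results in the estimate
\begin{equation}\label{eq:main}
 \left|\frac{1-E\big[(1+\lambda)^{-N_0-1}\big]}{\lambda}-U_\lambda(g)\right|\le Cg^{-9/20}\log(1/\lambda),
\end{equation}
uniformly in $g$, $u$ and $\lambda\le1/2$. It has three consequences.

First, multiplying by $\lambda$ and letting $\lambda\to0$ shows that $N_0<\infty$ almost surely, from every state.

Second, fix $\theta>0$ and take $\lambda=\theta\kappa\sqrt g$. As $g\to0$,
\[
 1-E\big[(1+\lambda)^{-N_0-1}\big]=\theta\int_0^\infty e^{-\theta t}H(t)\,dt+O\big(g^{1/20}\log(1/g)\big).
\]
Since $\log(1+\lambda)\sim\lambda$, the continuity theorem for Laplace transforms gives $P(\kappa\sqrt g\,N_0>t)\to H(t)$, uniformly in $u$.

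Third, there is $h>0$ such that
\begin{equation}\label{eq:log}
 E[\min(N_0+1,n)]\ge c\log n\qquad\text{for all } g<h,\ n\ge2 .
\end{equation}
If $g\ge1/n$, take $\lambda=1/n$. The fraction in (\ref{eq:main}) is at most $E[\min(N_0+1,n)]$, while $U_\lambda(g)\ge cg^{-1/2}\log n$ is more than twice the error term when $h$ is small. If $g<1/n$, the second consequence gives $P(N_0\ge\sqrt n)\ge P(N_0\ge g^{-1/2})\ge c$, which is enough.

For the initial state $(x_0+\epsilon,\epsilon)$ we have $D_0\equiv\epsilon$, so $g_1=\epsilon$ and $G_0=2\Delta$. The three consequences, applied at $t_1$, prove Theorem~\ref{thm:eigen}(a).

\subsection{Frequency of lone spikes}
Take $h$ from (\ref{eq:log}) and $m$ from Lemma~\ref{lem:steer}, which by (\ref{eq:G}) applies at every spike. Divide the indices $1,2,\dots$ into successive cycles as follows. Suppose a cycle starts at $i$. If $j$ is the first index in $[i,i+m]$ with $g_j<h$, the cycle ends at $j+2N_j+1$. If there is no such index, it ends at $i+m$.

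The starting indices are stopping times, and each cycle contains at most $m+2$ lone spikes. By Lemma~\ref{lem:steer} and (\ref{eq:log}), the length $\ell$ of a cycle satisfies $E[\min(\ell,n)\mid\text{past}]\ge c\log n$. Let $\nu(n)$ be the number of cycles started by index $n$. The sum of $\min(\ell,n)$ over these cycles is at most $2n$, so
\[
 c\log n\;E[\nu(n)]\le2n .
\]
For each fixed $b\geq2$, the strong law for bounded martingale differences, applied to $\min(\ell,b)$, gives $\limsup\nu(n)/n\le1/(c\log b)$. As $L(n)\le(m+2)\nu(n)$, both upper bounds in Theorem~\ref{thm:eigen}(b) follow.

It remains to find infinitely many lone spikes. Call a gap small if it is below $x_c/2$. By (\ref{eq:D}), a small gap is followed by a reply and by a gap that is not small. So one of two cases occurs.

\emph{Eventually every second gap is small.} All $N_j$ are finite, so there are infinitely many $n$ with $\tau_{n-1}>\eta$ and $g_n\ge x_c/2$. At any such $n$, Lemma~\ref{lem:prescribe} gives $\tau_n>\eta$ with conditional probability at least $c$, and then spike $n$ is lone.

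\emph{Infinitely often two successive gaps are not small.} Then there are infinitely many $n$ with $g_n\ge x_c/2$ and $\sup|D_n|\ge x_c/2$. At any such $n$, one of $s=\eta+1,\eta+2$ has $|D_n(s)|\ge c$, because $D_n$ is a combination of $1$ and $e^{-t}$. Prescribing this $s$, and then $\eta+1$, makes spike $n+1$ lone with conditional probability at least $c$.

Let $E_l$ be the event that some spike after the $l$-th is lone. In both cases $\limsup_nP(E_l\mid\F_n)\ge c$. L\'evy's zero--one law gives $P(E_l)=1$ for every $l$, which completes the proof of Theorem~\ref{thm:eigen}.

\section{Extension to other noise colourings}\label{sec:other}
For $r\ne k$ the factor $K$ in (\ref{eq:reply}) outweighs the effect of the rare slow replies.

\begin{theorem}\label{thm:other}
Let $x_0<0<x_c$ and let the initial state satisfy (\ref{eq:init}).
\begin{enumerate}
\item[(a)] If $0<r<k$, then almost surely
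\[
 \lim_{n\to\infty}\frac1n\log d_n=\Lambda:=E\big[\log\big(\rho+(1-\rho)e^{-T}\big)\big]<0 .
\]
\item[(b)] If $r>k$, there are $C,\gamma>0$ such that $P(d_n\le\eta)\le C\eta^\gamma$ for all $n\ge1$ and $\eta>0$.
\end{enumerate}
\end{theorem}

\subsection{Estimates for small gaps}
The first estimate shows that the gap rarely collapses. Put $\Gamma_n=2+1/g_n+|u_n|$.

\begin{lemma}\label{lem:anti}
Let $\rho\ne1$ and $0<h\le1$. Then $P(|w_{n+1}|<h\mid\F_n)\le C\Gamma_nh^{1/32}$. If $|w_n|\ge\sqrt h$, then $P(g_{n+1}<h\mid\F_n)\le Ch^{1/6}$. Consequently
\begin{equation}\label{eq:anti}
 P(g_{n+2}<h\mid\F_n)\le C\Gamma_nh^{1/64}.
\end{equation}
\end{lemma}
\begin{proof}
Put $a=h^{-1/32}$. For the first bound we may assume that $a$ is large and $a\ge\Gamma_n$. Continue both trials freely on $[0,a^4]$, and divide this interval by a grid of mesh $h$. By (\ref{eq:ou}), Gaussian tail bounds and Lemma~\ref{lem:single}, the following hold outside an event of probability $C/a$: both drifts are bounded by $Ca$; the oscillation of $W$ in each grid cell is at most $a\sqrt h$; and $a^{-4}\le\tau_n\le a^4$. For the lower bound on $\tau_n$, note that an earlier spike requires $W$ to rise by $c/a$ in time $a^{-4}$.

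The value $w_{n+1}$ is $W_{\tau_n}$ or $w_n+W_{\tau_n}$, according to which trial fires. Suppose $|w_{n+1}|<h$. Since $x-W$ has derivative $u$, at the last grid point before $\tau_n$ the vector $(x,x-W)$ of the firing trial lies in an $\F_n$-measurable rectangle with sides $Ca\sqrt h$ and $Cah$. At time $t$ this vector is Gaussian, with covariance determinant
\[
 \frac12\int_0^t\!\!\int_0^t\big(K(s)-K(s')\big)^2ds\,ds'\ge c\min(t,1)^4,
\]
because $\rho\neq1$. Its density is thus at most $Ca^8$ for $t\ge a^{-4}/2$. Summing over the grid points and both trials gives probability at most $C(a^4/h)\,a^8\,a^2h^{3/2}=Ca^{-2}$. This proves the first bound.

For the second, let $h$ be small. By (\ref{eq:D}), the set where $|D_n|<h$ lies in an $\F_n$-measurable interval $[s,s+\ell]$ with $\ell=C\sqrt h$. If $g_{n+1}<h$, the free fresh potential visits $[x_c-h,x_c]$ during this interval. So either it moves by more than $\ell^{1/3}$ there, or $|x(s)-x_c|\le2\ell^{1/3}$. The first event has probability at most $C\ell^{1/3}$ by (\ref{eq:osc}). So has the second, since $x(s)$ is Gaussian with mean $x_0e^{-s}<0$, and its density near $x_c>0$ is therefore bounded uniformly in $s$.

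The first bound at $\sqrt h$ and the second bound at index $n+1$ give (\ref{eq:anti}).
\end{proof}

Call $n$ \emph{close} if $g_n\le g_*$ and $|u_n|\le g_n^{-1/4}$, where $g_*$ is a small constant. Let $B_n\in\F_{n+1}$ be the event that spike $n+1$ is a reply, $\tau_n\le g_n^{3/2}$, and $|W|\le g_n^{1/2}$ on $[0,\tau_n]$. Put $p=1/4$ if $\rho<1$, and $p=-1/1000$ if $\rho>1$.

\begin{lemma}\label{lem:close}
For small enough $g_*$ there is $\vartheta<1$ such that, whenever $n$ is close,
\[
 P(B_n^c\mid\F_n)\le Cg_n^{1/4},\qquad E\big[g_{n+2}^{\,p};B_n\mid\F_n\big]\le\vartheta g_n^{\,p}.
\]
For close $n$, on $B_n$, the time $\tau_n$ lies between the passage times of $W$ to $g_n/2$ and to $2g_n$, and
\begin{equation}\label{eq:mult}
 |u_{n+1}-\beta|\le1,\qquad\left|\frac{g_{n+2}}{K(\tau_{n+1})\,g_n}-1\right|\le4g_n^{1/4}.
\end{equation}
\end{lemma}
\begin{proof}
Write $g=g_n$. While $t\le g^{3/2}$ and $|W|$ has stayed below $\sqrt g$, we have $|Z|\le2\sqrt g$. The fresh drift is then within $1$ of $\beta$, both drifts are bounded by $2g^{-1/4}$, and their integrals by $2g^{5/4}\le g/2$. So $B_n$ occurs if, on $[0,g^{3/2}]$, the path $W$ reaches $2g$ and stays in $[-\sqrt g,\sqrt g]$. This fails with probability at most $Cg^{1/4}$. The same bounds place $\tau_n$ between the two passage times.

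Since $e^{-t}\le K(t)$, (\ref{eq:reply}) gives $|D_{n+1}(t)-K(t)g|\le4K(t)g^{5/4}$ on $B_n$, which proves (\ref{eq:mult}). In particular $|D_{n+1}|\le\Delta/2$. Hence $\tau_{n+1}\ge\tilde T$, where $\tilde T>0$ is the time that the trial reset at $t_{n+1}$ takes to rise by $\Delta/2$. This time is independent of $\F_{n+1}$. The function $K^p$ decreases strictly from $1$, so $E[K(\tilde T)^p]<1$. The moment bound follows from (\ref{eq:mult}) for small $g_*$.
\end{proof}

\subsection{Reliability for $r<k$}
Say that the trials \emph{lock} at $n$ if, for every $i\ge0$, the index $n+2i$ is close and $B_{n+2i}$ occurs. Let $n$ be close. Put $S_i=g_{n+2i}^{1/4}$ if $n,n+2,\dots,n+2i$ are close and $B_n,\dots,B_{n+2i-2}$ occur, and $S_i=0$ otherwise. By Lemma~\ref{lem:close},
\begin{equation}\label{eq:S}
 E[S_i\mid\F_n]\le\vartheta^ig_n^{1/4}.
\end{equation}
Suppose $S_i>0$ and write $j=n+2i$. On $B_j$, (\ref{eq:mult}) gives $g_{j+2}\le2g_j$ and $|u_{j+2}|\le u^*+1$, where $u^*$ belongs to the trial reset at $t_{j+1}$. So $S_{i+1}=0$ requires that $B_j$ fails, or $2g_j>g_*$, or $u^*+1>(2g_j)^{-1/4}$. Each of these has conditional probability at most $CS_i$. Summing over $i$, the trials lock at $n$ with conditional probability at least $1-Cg_n^{1/4}$.

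To show that locking is certain, consider a time $t$ at which the original Brownian motion is at its running maximum. For a trial that last fired at $s\in[0,t]$ we have $w=W_t-W_s\ge0$. Integrating by parts in (\ref{eq:free}),
\[
 x=x_0e^{s-t}+\rho w+(1-\rho)\Big[e^{s-t}w+\int_s^te^{s'-t}(W_t-W_{s'})\,ds'\Big]\ge x_0+\rho w .
\]
Its state therefore lies in the fixed set $x_0\le x\le x_c$, $0\le\rho w\le\Delta$.

Apply this at the first passage of $W$ to an integer level $l$. For all large $l$ both trials have fired by then. By Lemma~\ref{lem:single} there is a fixed $G$ such that the next spike has $g_n,|u_n|\le G$ with conditional probability at least $1/2$. Lemma~\ref{lem:steer}, with $h$ small, then produces with probability at least $c$ a close index at which the trials lock with probability at least $1/2$. So the conditional probability of ever locking stays bounded below as $l\to\infty$. By L\'evy's zero--one law, the trials almost surely lock at some $n$.

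After locking, (\ref{eq:S}) shows that $g_{n+2i}$ and $\tau_{n+2i}\le g_{n+2i}^{3/2}$ decay exponentially, almost surely. The first trial fires once in each pair, so its successive intervals differ from the $\tau_{n+2i+1}$ by summable errors. The whole sequence of intervals of the first trial is independent with the law of $T$, and $\log K$ is bounded and Lipschitz. The strong law and (\ref{eq:mult}) give $i^{-1}\log g_{n+2i}\to\Lambda$.

For close $j$, the comparison with Brownian passage times in Lemma~\ref{lem:close} gives
\[
 P\big(B_j,\ |\log(\tau_j/g_j^2)|>\sqrt j\ \big|\ \F_j\big)\le Ce^{-\sqrt j/2}.
\]
By the Borel--Cantelli lemma, $i^{-1}\log\tau_{n+2i}\to2\Lambda$. Finally $P(T<i^{-2})\le Ci^{-2}$ by (\ref{eq:osc}), so the intervals between pairs are eventually longer than the neighbouring intervals within pairs. Hence $d_{n+2i}=d_{n+2i+1}=\tau_{n+2i}$ for large $i$, which proves Theorem~\ref{thm:other}(a).

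\subsection{Unreliability for $r>k$}
After a reply, $u_{n+1}$ is the drift of the previously fresh trial. Otherwise it is that drift, taken just before firing, plus $(u_n-\beta)e^{-T_n}$. In both cases
\[
 |u_{n+1}-\beta|\le u^*+\beta+e^{-T_n}|u_n-\beta| .
\]
Since $E[e^{-T}]<1$ and $E[u^*]<\infty$, it follows that $\sup_nE|u_n|<\infty$.

Recall that $p=-1/1000$. By (\ref{eq:anti}), $E[g_{n+2}^{-1/100}\mid\F_n]\le C\Gamma_n$, and by Jensen's inequality $E[g_{n+2}^{2p}\mid\F_n]\le C\Gamma_n^{1/5}$. If $n$ is close, then $\Gamma_n\le C/g_n$, and the Cauchy--Schwarz inequality gives
\[
 E\big[g_{n+2}^{\,p};B_n^c\mid\F_n\big]\le Cg_n^{-1/10}g_n^{1/8}\le C .
\]
If $n$ is not close, then $\Gamma_n\le C(1+u_n^4)$. Together with Lemma~\ref{lem:close} this shows, in either case,
\[
 E\big[g_{n+2}^{\,p}\mid\F_n\big]\le\vartheta g_n^{\,p}+C(1+|u_n|).
\]
Also $E[g_1^{\,p}]<\infty$, by Lemma~\ref{lem:anti} and $w_0\ne0$. Therefore $\sup_nE[\Gamma_n^{|p|}]<\infty$.

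A spike within time $\eta\le1$ of $t_n$ requires one trial to rise by at least $\min(g_n,\Delta)$. By (\ref{eq:osc}) and Chebyshev's inequality,
\[
 P(\tau_n\le\eta)\le E\big[\min(1,C\Gamma_n^4\eta)\big]\le C\eta^{|p|/4}E\big[\Gamma_n^{|p|}\big]\le C\eta^{|p|/4}.
\]
As $d_n\ge\min(\tau_{n-1},\tau_n)$, Theorem~\ref{thm:other}(b) follows with $\gamma=1/4000$.

\section{Discussion}
The eigen colouring was singled out in \citep{Houben2021} because it simplifies the membrane equation. This letter shows that it also has a dynamical meaning, once the accumulated noise is cleared at spikes. A small voltage difference delays one reset, and the delay leaves an almost equal difference in $w$. Over the next interval the membrane turns this back into a voltage difference, with gain $K$. The eigen noise is the one for which this gain is exactly one.

The mechanism depends on the filter being internal to the neuron. If $w$ is an external signal shared by both trials, which is the other possibility raised in \citep{Houben2021}, voltage differences decay as $e^{-kt}$ between spikes for every $r$. The behaviour at $r=k$ also needs the exponential transient. For $x_0=0$ the drift vanishes, and (\ref{eq:reply1}) shows that a small gap never changes.

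The limit law $H$ depends neither on the tolerance nor on the neuron parameters, which enter only through the scale $\kappa$. Its tail, $H(t)\sim\sqrt{8/\pi}/t$, just fails to be integrable, and this is the source of the logarithm in Theorem~\ref{thm:eigen}(b). It suggests that $n/\log n$ is the true order of $E[L(n)]$, but a matching lower bound is not proved here. No attempt has been made to optimise the exponent $\gamma$.

\end{document}
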